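# On the Sign of the Optimal Regularization for Convex Penalties in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with a separable convex penalty $\lambda\sum_j\rho(\beta_j)$, under Gaussian design and label noise, in the limit $p/n\to\gamma>1$. For ridge regression, Wu and Xu showed that the optimal $\lambda$ can be negative when an anisotropic feature covariance is aligned with the signal. We ask which penalties share this behavior, in the sense that the risk increases at $\lambda=0$ and interpolation beats every $\lambda>0$. With isotropic features, every penalty does so for some signal, *except the elastic nets* $a_1|x|+a_2x^2/2$. With independent features of arbitrary variances, the only exception is the lasso. With correlated features there is no exception. The proof rests on a sharp noise threshold $\nu_\star(\gamma-1)^3$ as $\gamma\downarrow1$, where $\nu_\star$ measures the alignment between the curvature of the penalty and the prior. For $\ell_q$ penalties we also continue the estimator to $\lambda<0$ and compute its exact risk. When $1<q<2$, a negative $\lambda$ can nearly reach the noise floor on isotropic problems where every $\lambda\ge0$ is nearly as bad as predicting zero.

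## 1 Introduction

Let $y=X\beta_\star+\epsilon$, where $X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma/n)$ rows and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. For a convex function $\rho$ on $\mathbb R$, write $\rho(\beta)=\sum_j\rho(\beta_j)$ and define

$$
\hat\beta_\lambda\in\arg\min_\beta\ \tfrac12|y-X\beta|^2+\lambda\rho(\beta)\quad(\lambda>0),\qquad
\hat\beta_0\in\arg\min_{X\beta=y}\rho(\beta).\tag{1.1}
$$

We are interested in the limit $R(\lambda)$ of the prediction risk $\sigma^2+\frac1n|\Sigma^{1/2}(\hat\beta_\lambda-\beta_\star)|^2$ as $p/n\to\gamma\in(1,\infty)$.

For quadratic $\rho$, the interpolator may already shrink too much. In that case $R'(0)>0$ and the best ridge parameter is negative [KLS20]. Wu and Xu [WX20] proved that this happens at low noise when the signal is strongest in the leading directions of $\Sigma$. It cannot happen when $\Sigma=I$ [HMRT22], so the effect is usually attributed to the feature covariance.

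We ask how much of this picture depends on the penalty being quadratic. *For which convex penalties can the constraint $\lambda\ge0$ be binding, and what takes the place of alignment?* Our contributions are the following.

- **Exact Risk Past Interpolation.** In Section 4 we continue the $\ell_q$ regularization path, $1<q<\infty$, to negative $\lambda$ through its dual. We obtain its limiting risk for isotropic features.
- **Alignment for General Penalties.** In Section 5 we find the sharp noise level below which interpolation is optimal as $\gamma\downarrow1$. For example, take isotropic features, low noise and a prior proportional to $\exp(-|x|^{q_\star}/q_\star)$. The $\ell_q$ penalty prefers $\lambda<0$ when $q$ lies strictly between $2$ and $q_\star$, and prefers $\lambda>0$ when $q$ lies strictly outside. For sparse signals, the gain from $\lambda<0$ can be nearly the whole signal energy.
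- **Classification of Penalties.** In Section 6 we determine all penalties for which a small positive $\lambda$ always improves on interpolation. This is our main result.

| Feature covariances allowed | Penalties for which interpolation is never optimal |
|---|---|
| identity | exactly the elastic nets, including ridge and lasso |
| diagonal | exactly the lasso |
| correlated pairs as well | none |

**Notations:** $|\cdot|$ is the Euclidean norm and $\mathrm{prox}_f(x)=\arg\min_u\frac12|x-u|^2+f(u)$. We write $\psi=\rho'$, which is defined almost everywhere. "W.h.p." means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line.

## 2 Related Works

**Negative Regularization.** The sign of the optimal ridge parameter is analyzed in [KLS20, WX20, RMR21, TB23], and under distribution shift in [PDT24]. Other ways to undo implicit shrinkage include inflating the interpolator [Fre25] and negatively shifted gradient descent [Zha26]. These are all spectral filters, and for isotropic features tuned ridge is already optimal among such filters [LMS26]. The work [VDR+25] treats a negative $\ell_2$ penalty with non-quadratic *losses*. We keep the squared loss and vary the penalty.

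**Asymptotics of Convex Penalties.** The fixed-point equations (4.1) are standard. They come from approximate message passing (AMP) [BM11, BM12, WMZ18] and from the convex Gaussian min-max theorem [TOH15, TAH18]. See [CMW23] for the correlated lasso and [LW21] for $\ell_1$ interpolation. We claim no novelty for Theorem 1, and prove it only to cover our assumptions and the endpoint $\lambda=0$. Our treatment of $\lambda<0$ borrows the AMP convergence argument of [BM12, Bol14, DM16] and the use of Kashin's theorem in [BM12].

**Interpolation with Other Norms.** Two works are closest to our question. [DRSY22] proved fast rates for minimum $\ell_q$-norm interpolation of a sparse signal, $1<q<2$. They also hypothesized that positive regularization does not improve the rate when the bias dominates. [KRDM26] studied the interpolating end of such paths in connection with grokking. Their Proposition 7 shows that exact interpolation hurts the noisy isotropic lasso. That fact and the ridge case [HMRT22] are instances of the easy direction of Theorem 8. To our knowledge, the converse direction, the threshold for general penalties, and the risk of $\ell_q$ regression at $\lambda<0$ are new.

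## 3 Setup and Assumptions

**Assumption 1.** The penalty $\rho:\mathbb R\to\mathbb R$ is even and convex, has at most polynomial growth, and satisfies $\rho(0)=0<\rho(x)$ for $x\ne0$.

**Assumption 2.** For a fixed $k$, the matrix $\Sigma$ is block diagonal with $k\times k$ blocks. The pairs formed by a block of $\Sigma$ and the matching block of $\beta_\star$ are i.i.d. copies of $(H,\beta)$. They are independent of $X\Sigma^{-1/2}$ and $\epsilon$. The eigenvalues of $H$ lie in a fixed compact subset of $(0,\infty)$, and $\beta$ has all moments.

No smoothness of $\rho$ is required. Isotropic features correspond to $k=1$ and $H=1$. A weighted penalty $\rho(\Sigma_w^{1/2}\beta)$ is covered by replacing $(\Sigma,\beta_\star)$ with $(\Sigma_w^{-1/2}\Sigma\Sigma_w^{-1/2},\Sigma_w^{1/2}\beta_\star)$, as in [WX20]. A *model* is a choice of $\gamma>1$, $\sigma>0$ and the law of $(H,\beta)$.

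The limits are expressed through a $k$-dimensional denoising problem. Let $\theta=H^{1/2}\beta$ and $f(u)=\rho(H^{-1/2}u)$, and let $Z\sim N(0,I_k)$ be independent of $(H,\beta)$. For $\kappa,\tau>0$ put

$$
x=\theta+\tau Z,\qquad \eta=\mathrm{prox}_{\kappa f}(x),\qquad e=\eta-\theta,\qquad s=x-\eta,\qquad J=\nabla_x\eta .
$$

Here $e$ is the error and $s$ is the shrinkage, so $e+s=\tau Z$. The Jacobian $J$ exists almost surely, is symmetric, and satisfies $0\preceq J\preceq I$. With $\langle\cdot\rangle=\frac1k\mathbb E[\cdot]$, define the following functions of $(\kappa,\tau)$:

$$
M=\langle|e|^2\rangle,\quad D=\langle\operatorname{tr}J\rangle,\quad A=-\langle e^\top s\rangle,\quad B=-\langle e^\top Js\rangle,\quad Q=\langle s^\top Js\rangle .
$$

Stein's lemma gives $\langle Z^\top e\rangle=\tau D$, and hence $A=M-\tau^2D$.

## 4 Risk Characterization

**Theorem 1.** *Under Assumptions 1 and 2, for each $\lambda\ge0$ the equations*

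$$
\tau^2=\sigma^2+\gamma M(\kappa,\tau),\qquad \lambda=\kappa\big(1-\gamma D(\kappa,\tau)\big)\tag{4.1}
$$

*have a unique solution $(\kappa_\lambda,\tau_\lambda)$. The risk of any minimizer in (1.1) converges in probability to $R(\lambda):=\tau_\lambda^2$. The solution extends to a $C^1$ curve on $(-c,\infty)$ for some $c>0$.*

For $\lambda<0$ the objective (1.1) is unbounded below, even for ridge. Negative ridge regression is a stationary point of it, and can be obtained by minimizing the dual. We use the same construction for $\rho(x)=|x|^q/q$ with $1<q<\infty$. Let $r=1/(q-1)$ and

$$
\Psi_\lambda(v)=\frac{\|X^\top v\|_{r+1}^{r+1}}{r+1}-y^\top v+\frac\lambda2|v|^2,\qquad
\hat v\in\mathop{\arg\min}_{|v|\le T\sqrt n}\Psi_\lambda(v),\qquad
\hat\beta_\lambda=\psi^{-1}(X^\top\hat v).\tag{4.2}
$$

If $\hat v$ is interior, then $y-X\hat\beta_\lambda=\lambda\hat v$, so $\hat\beta_\lambda$ is a stationary point of (1.1). For $q=2$ it equals $X^\top(XX^\top+\lambda I)^{-1}y$. For $q<2$ the dual is coercive at every $\lambda$, and $T=\infty$ is allowed.

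**Theorem 2.** *Let $\Sigma=I$ and $\rho(x)=|x|^q/q$ with $1<q<\infty$. Fix $T\in(\tau_0/\kappa_0,\infty)$. There is $c_0>0$ such that, for each $\lambda\in(-c_0,0)$, the minimizer $\hat v$ is interior w.h.p. and the risk of (4.2) converges in probability to $R(\lambda)$.*

## 5 Analysis of the Sign of the Optimal $\lambda$

**Definition 3.** A model is in the *negative phase* for $\rho$ if $R'(0)>0$ and $R(\lambda)>R(0)$ for all $\lambda>0$.

In this phase, fitting the noisy labels exactly is the unique best choice on the usual path. In the setting of Theorem 2, a small negative $\lambda$ then beats every $\lambda\ge0$.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(a) Put $P=\tau^2-\gamma\langle e^\top Je\rangle$. At $(\kappa_\lambda,\tau_\lambda)$ with $\lambda\ge0$, we have $P\ge\sigma^2$, $Q>0$ and*

$$
R'(\lambda)=\frac{2\gamma\tau^4\,B}{P(\lambda\tau^2+\gamma\kappa Q)+\gamma^2\kappa B^2},\qquad \gamma A=\frac{\lambda\tau^2}{\kappa}-\sigma^2 .\tag{5.1}
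$$

*(b) Fix the law of $(H,\beta)$. Suppose that $A<0<B$ at some point $(\kappa_0,\tau_0)$, and that $M(\kappa,\tau_0)>M(\kappa_0,\tau_0)$ for all $\kappa>\kappa_0$. Then the model with $\gamma=1/D$ and $\sigma^2=-A/D$, evaluated at this point, is in the negative phase.*

Interpolation forces $A=-\sigma^2/\gamma<0$, while the slope of the risk has the sign of $B$. The two quantities differ only by the weight $J$. The negative phase therefore needs $J$ to be larger on the coordinates that are shrunk too much. For ridge, $J$ varies only through $\Sigma$. For other penalties it also varies with the size of the coefficient.

**A sharp noise threshold.** Let $k=1$ and let $H=h$ take finitely many values. Suppose that, given $h$, the variable $\theta$ has a density $\pi$ whose weak derivatives $\pi',\pi''$ are functions integrable against every polynomial. Define

$$
I_1=-\mathbb E_h\!\int\pi'f',\quad I_2=\mathbb E_h\!\int\pi f'^2,\quad I_3=-\tfrac13\mathbb E_h\!\int\pi'f'^3,\quad I_4=\tfrac12\mathbb E_h\!\int\pi''f'^2 .\tag{5.2}
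$$

**Theorem 5.** *In this setting, suppose $I_1>0$ and put*

$$
\nu_\star=\frac{I_2I_4-I_1I_3}{I_1^4}.
$$

*Let $\gamma\downarrow1$ with $\sigma^2/(\gamma-1)^3\to\nu\in[0,\infty)$.*

- *If $\nu<\nu_\star$, the model is eventually in the negative phase.*
- *If $\nu>\nu_\star$, then eventually $R'(0)<0$.*

To interpret $\nu_\star$, suppose $f'$ is locally absolutely continuous and let $\ell=-\pi'/\pi$. Integration by parts gives $I_1=\mathbb E\,\ell f'$, $I_3=\mathbb Ef'^2f''$ and $I_4=\mathbb E\,\ell f'f''$. Under the law of $(h,\theta)$ tilted by $f'^2/I_2$, this reads

$$
\nu_\star=\frac{I_2^2}{I_1^4}\ \widetilde{\mathrm{Cov}}\big(f'',\ \ell/f'\big).\tag{5.3}
$$

The ratio $\ell/f'$ compares the shrinkage that the prior calls for with the shrinkage that the penalty applies. So $\nu_\star>0$ means that the penalty is flattest where it shrinks too much.

For ridge with $\beta\mid h\sim N(0,g(h))$, the two variables in (5.3) are $1/h$ and $1/g$. This recovers the alignment condition of [WX20, Theorem 4]. But (5.3) need not vanish when $h$ is constant.

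**Corollary 6.** *Let $\Sigma=I$, $\rho(x)=|x|^q/q$ and $\pi(x)\propto\exp(-|x|^{q_\star}/q_\star)$, where $q,q_\star>1$ and $q\notin\{2,q_\star\}$. Let $\gamma\downarrow1$ with $\sigma^2=o((\gamma-1)^3)$. If $q$ lies between $2$ and $q_\star$, then eventually some $\lambda<0$ beats every $\lambda\ge0$. Otherwise, eventually $R'(0)<0$.*

Indeed, $f''=(q-1)|x|^{q-2}$ and $\ell/f'=|x|^{q_\star-q}$ are strictly monotone in $|x|$. Hence (5.3) has the sign of $(q-2)(q_\star-q)$.

**Sparse signals.** The effect is not limited to $\gamma\approx1$ or to small noise.

**Theorem 7.** *Let $\Sigma=I$, $\sigma>0$ and $\rho(x)=|x|^q/q$ with $1<q<2$. Consider priors of the form $(1-w)\delta_0+w\delta_L$.*

*(a) For every $\gamma>1$, some such prior is in the negative phase.*

*(b) Let $S,\varepsilon>0$. For all sufficiently large $\gamma$, some such prior with signal energy $\gamma\mathbb E\beta^2=S$ satisfies*

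$$
\inf_{\lambda\ge0}R(\lambda)\ge\sigma^2+S-\varepsilon ,
$$

*while for some $\lambda<0$ the risk of (4.2), with $T=\infty$, converges in probability to a limit of at most $\sigma^2+\varepsilon$.*

The zero predictor has risk $\sigma^2+S$, and no predictor has risk below $\sigma^2$. The gap in (b) is therefore as large as possible, up to $2\varepsilon$, at every signal-to-noise ratio.

**Remark.** Corollary 1 in the arXiv version of [WMZ18] states that the optimally tuned risk for $q\in[1,2]$ solves $\tau^2=\sigma^2+\gamma\min_\kappa M(\kappa,\tau)$. In the negative phase this fails, because $\kappa\,\partial_\kappa M=2B>0$ at the optimum $\lambda=0$. By Theorem 7(a), that formula needs an extra hypothesis whenever $\gamma>1$ and $1<q<2$. The issue does not arise for $n>p$ or for the lasso.

## 6 Penalties without a Negative Phase

Call $\rho$ an *elastic net* if $\rho(x)=a_1|x|+a_2x^2/2$ with $a_1,a_2\ge0$ not both zero.

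**Theorem 8.** *Let $\rho$ satisfy Assumption 1.*

*(a) **Isotropic features.** If $\rho$ is an elastic net, then $R'(0)<0$ in every model with $\Sigma=I$. Otherwise, some model with $\Sigma=I$ and a smooth compactly supported prior density is in the negative phase.*

*(b) **Independent features.** If $\rho=a_1|x|$, then $R'(0)<0$ in every model with diagonal $\Sigma$. If $\rho$ is an elastic net with $a_2>0$, then every nonconstant, finitely supported law of the variances $h$ occurs in some model in the negative phase.*

*(c) **Correlated features.** If $\rho=a_1|x|$, then for every $\varrho$ with $0<|\varrho|<1$, some model with $H=\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$ is in the negative phase.*

Part (a) shows that ridge is exceptional in needing anisotropy. Every penalty outside the elastic nets has a negative phase with isotropic features. This includes the Huber penalty and every $\ell_q$ penalty with $q\notin\{1,2\}$.

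Part (b) shows that the mechanism of [WX20] has no analogue for the lasso. With independent features, no choice of variances, diagonal weights or signal makes $\ell_1$ interpolation optimal. Any added quadratic term restores the possibility, and by part (c) so does any nonzero correlation within pairs.

## 7 Conclusion

Whether the optimal regularization can be negative depends on the penalty as well as on the covariance. Alignment between features and signal is a special case of the alignment (5.3) between curvature and excess shrinkage. Only the elastic nets exclude the negative phase for isotropic features, and only the lasso excludes it for independent features.

Our results are asymptotic and assume Gaussian design. We constructed the estimator at $\lambda<0$ only for $\ell_q$ penalties with isotropic features. In the other cases, the negative phase is a statement about the path $\lambda\ge0$. It remains open whether the correlated lasso has a useful continuation past zero, and what the classification is for non-separable penalties.

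## A Proofs omitted in Section 4

### A.1 Properties of the denoising problem

We use standard facts about proximal maps: $s\in\kappa\,\partial f(\eta)$, both $|\eta|$ and $|s|$ are at most $|x|$, and $|s|$ is nondecreasing in $\kappa$. Since $e=\tau Z-s$, the last fact gives

$$
\langle|s|^2\rangle>4\tau^2\text{ at }(\bar\kappa,\tau)\quad\Longrightarrow\quad M(\kappa,\tau)>\tau^2\text{ for all }\kappa\ge\bar\kappa .\tag{A.1}
$$

Let tildes denote values at $(\tilde\kappa,\tilde\tau)$. The resolvent identity reads $\tilde\eta=\mathrm{prox}_{\kappa f}(\tilde x-(1-\kappa/\tilde\kappa)\tilde s)$. It shows that $e$ is locally Lipschitz in $(\kappa,\tau)$, with constant $C(|\theta|+|Z|)$, and differentiable wherever $J$ exists. With $\xi=d\log\tau$ and $\omega=d\log(\kappa/\tau)$,

$$
de=J(\xi e-\omega s).\tag{A.2}
$$

By dominated convergence we may differentiate $M$, $A$ and $\tau D=\langle Z^\top e\rangle$ under the expectation. The derivatives are continuous. Indeed, as a function of $Z$, the matrix $J=\nabla_Ze/\tau$ is bounded and weak-$*$ continuous in $(\kappa,\tau)$, and it is paired with factors that are continuous in Gaussian $L^1$. In particular, at fixed $\tau$,

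$$
\kappa\,\partial_\kappa M=2B,\qquad\kappa\,\partial_\kappa A=Q+B.\tag{A.3}
$$

We have $\eta\not\equiv0$ because $\partial f(0)$ is bounded, and $s\not\equiv0$ because $f$ is not constant. Hence $0<D<1$.

Finally, $f(\eta)+|s|^2/(2\kappa)$ is the Moreau envelope, whose gradient is $s/\kappa$. Thus $f(\eta)$ is locally Lipschitz in $x$ with gradient $Js/\kappa$. It is not constant, so $Q>0$.

### A.2 Proof of Theorem 1

**The fixed point.** Put $\alpha=\kappa/\tau$ and $F(\alpha,\tau)=(\sigma^2+\gamma M)/\tau^2$. By (A.2), at fixed $\alpha$,

$$
\tau\,\partial_\tau F=2\big(\gamma\langle e^\top Je\rangle-\gamma M-\sigma^2\big)/\tau^2<0 .\tag{A.4}
$$

So the set $\mathcal A$ of $\alpha$ for which $F=1$ has a root is open. On it, the root $\tau(\alpha)\ge\sigma$ is unique and $C^1$. Along the root define

$$
\Lambda=\lambda/\alpha=\tau-\gamma\langle Z^\top e\rangle,\qquad\text{so that}\qquad\gamma A=\tau\Lambda-\sigma^2 .
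$$

Differentiating $\tau^2=\sigma^2+\gamma M$ gives $\tau^2\xi=\gamma\langle e^\top de\rangle$. Using (A.2) and $\tau Z=e+s$, we get

$$
\xi=\frac{\gamma B}{P}\,\omega,\qquad
\tau\,d\Lambda=-\gamma\langle s^\top de\rangle=\gamma\Big(Q+\frac{\gamma B^2}{P}\Big)\omega ,\tag{A.5}
$$

where $P=\tau^2-\gamma\langle e^\top Je\rangle\ge\sigma^2$. Hence $\Lambda'>0$ on $\mathcal A$.

We claim that $\Lambda\to-\infty$ along any sequence of roots with $\tau\to\infty$. Suppose instead that $\Lambda$ is bounded below along such a sequence. Then $\langle\eta^\top s\rangle=\langle\theta^\top s\rangle-A\le C\tau$.

Since $\langle|\eta|^2\rangle/\tau^2\to1/\gamma$ and $|\eta|\le|x|$, the Paley–Zygmund inequality gives $\mathbb P(|\eta|\ge c\tau)\ge c$. Together with $\eta^\top s\ge\kappa f(\eta)$, this yields $\kappa\rho(c\tau)\le C\tau$. So, after decreasing $c$, we have $\kappa f(u)\le C\tau$ for all $|u|\le c\tau$.

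The subgradient inequality at $u=c\tau s/|s|$ now gives $c\tau|s|\le\eta^\top s+C\tau$. Thus $s/\tau\to0$ in $L^1$, and also in $L^2$ because $|s|\le|x|$. Then $M/\tau^2\to1$, which contradicts $\gamma M\le\tau^2$. This proves the claim.

As $\kappa\to\infty$ with $\tau$ bounded, $\eta\to0$. Hence $\mathcal A$ contains all large $\alpha$, and there $\tau(\alpha)$ stays bounded, $D\to0$ and $\lambda\to\infty$.

At any endpoint in $(0,\infty)$ of a component of $\mathcal A$ we must have $\tau\to\infty$, and so $\Lambda\to-\infty$. Since $\Lambda$ is increasing, this cannot be a right endpoint. Therefore $\mathcal A=(\alpha_{\min},\infty)$.

Moreover $\Lambda<0$ near $\alpha_{\min}$. If $\tau$ is unbounded there, this follows from the claim. Otherwise $\alpha_{\min}=0$, so $\kappa\to0$ and $\gamma D\to\gamma>1$.

Thus $\Lambda$ has a unique zero $\alpha_0$, and $\lambda=\alpha\Lambda$ has positive derivative on a neighborhood of $[\alpha_0,\infty)$. This gives existence, uniqueness and the $C^1$ extension.

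**The risk.** Put $u=\Sigma^{1/2}(\beta-\beta_\star)$ and $f_n(u)=\rho(\beta_\star+\Sigma^{-1/2}u)$. For every $\lambda\ge0$, the estimator minimizes $\mathcal L=\sup_K\mathcal L_K$, where

$$
\mathcal L_K(u)=f_n(u)+\max_{|v|\le K\sqrt n}\Big\{v^\top(\epsilon-X\Sigma^{-1/2}u)-\tfrac\lambda2|v|^2\Big\}.
$$

Treat $\epsilon$ as an extra Gaussian column. For independent standard Gaussian $g\in\mathbb R^p$, $\tilde g\in\mathbb R^n$ and $g_0\in\mathbb R$, define

$$
\ell_K(u)=f_n(u)+\max_{0\le b\le K}\Big\{b\,\mathcal C(u)-\tfrac{n\lambda b^2}2\Big\},\qquad
\mathcal C(u)=|\tilde g|\sqrt{n\sigma^2+|u|^2}-g^\top u+g_0\sigma\sqrt n .
$$

The convex Gaussian min-max theorem [TOH15] states that

$$
\mathbb P(\min\nolimits_{\mathcal S}\mathcal L_K<t)\le2\,\mathbb P(\min\nolimits_{\mathcal S}\ell_K\le t)
$$

for compact $\mathcal S$. If $\mathcal S$ is also convex, then $\mathbb P(\min_{\mathcal S}\mathcal L_K>t)\le2\,\mathbb P(\min_{\mathcal S}\ell_K\ge t)$.

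Let $(\kappa,\tau)$ solve (4.1) and fix $b=\tau/\kappa$. Let the blocks of $\bar u$ be the errors $e$ obtained by taking the blocks of $g$ as $Z$. By the law of large numbers,

$$
|\bar u|^2/n\to m^2:=\tau^2-\sigma^2,\qquad \mathcal C(\bar u)/n\to\lambda b,\qquad f_n(\bar u)/n\to\gamma\langle f(\eta)\rangle .
$$

Put $\ell_\star=\gamma\langle f(\eta)\rangle+\lambda b^2/2$. For small $\delta>0$, let $\mathcal B$ be the ball of radius $(m+\delta)\sqrt n$. Let $\mathcal S$ be the union of $\partial\mathcal B$ and the ball of radius $(m-\delta)\sqrt n$.

*Lower bound on $\mathcal S$.* The vector $b(g-\bar u/\tau)$ belongs to $\partial f_n(\bar u)$. So $f_n+b\,\mathcal C$ has a subgradient of norm $o_P(\sqrt n)$ at $\bar u$. This function is $c$-strongly convex on $\mathcal B$ w.h.p., because $\sigma>0$. Hence $\min_{\mathcal S}\ell_b\ge n(\ell_\star+2c_\delta)$ w.h.p. for some $c_\delta>0$. It follows that $\min_{\mathcal S}\mathcal L\ge n(\ell_\star+c_\delta)$ w.h.p.

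*Upper bound on $\mathcal B$.* If $\lambda>0$, then $\sup_K\ell_K(\bar u)/n\to\ell_\star$. If $\lambda=0$, then $\gamma D=1$, and for small $t>0$,

$$
\mathcal C(\bar u+tg)/n\to\sqrt{\tau^2+2t\tau+\gamma t^2}-\tau-\gamma t<0 .
$$

So $\sup_K\ell_K(\bar u+tg)=f_n(\bar u+tg)$ w.h.p. After division by $n$, its limit tends to $\ell_\star$ as $t\downarrow0$. In both cases the bound is uniform in $K$, and $\min_{\mathcal B}\mathcal L_K\uparrow\min_{\mathcal B}\mathcal L$ by compactness. Hence $\min_{\mathcal B}\mathcal L\le n(\ell_\star+c_\delta/2)$ w.h.p.

By convexity, all minimizers of $\mathcal L$ lie in $\mathcal B\setminus\mathcal S$ w.h.p. As $\delta$ is arbitrary, the risk tends to $\sigma^2+m^2=\tau^2$. ∎

### A.3 Proof of Theorem 2

W.h.p. the $n$ singular values of $X$ lie in $[c,C]$. The row space and the kernel of $X$ are uniformly random subspaces of proportional codimension. By Kashin's theorem [Kas77], w.h.p. every vector $u$ in either of them satisfies $\|u\|_1\ge c\sqrt p\,|u|$. By the Paley–Zygmund inequality, there is then $\delta=\delta(\gamma)>0$ such that

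$$
\#\{j:|u_j|\ge\delta|u|/\sqrt p\}\ge\delta p\qquad\text{for all such }u.\tag{A.6}
$$

Let $\Phi(v)=\|X^\top v\|_{r+1}^{r+1}/(r+1)$, and let $\mathcal E(v,\bar v)=\Phi(v)-\Phi(\bar v)-\nabla\Phi(\bar v)^\top(v-\bar v)$ be its Bregman divergence.

**Lemma 9.** *Let $\Sigma=I$ and $\rho=|x|^q/q$. Let $(\kappa,\tau)$ solve (4.1) with $\lambda<0$ and $\gamma\mathbb EJ^2<1$, and let $T\in(\tau/\kappa,\infty]$.*

*(i) There is a random $\bar v$ with $|\nabla\Psi_\lambda(\bar v)|=o_P(\sqrt n)$ and $|\bar v|/\sqrt n\to\tau/\kappa$. With $\bar\beta=\psi^{-1}(X^\top\bar v)$, the empirical law of $(\beta_{\star j},\bar\beta_j)$ converges in probability to the law of $(\theta,\eta)$ in the $2$-Wasserstein distance.*

*(ii) Suppose that for some $\mu>|\lambda|$, w.h.p.*

$$
\mathcal E(v,\bar v)\ge\tfrac\mu2|v-\bar v|^2\qquad\text{for all }|v|\le T\sqrt n.\tag{A.7}
$$

*Then $\hat v$ is interior w.h.p., and the risk of (4.2) tends to $\tau^2$ in probability.*

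*Proof.* (i) Write $\eta(\cdot)=\mathrm{prox}_{\kappa\rho}$. Start from $\beta^0=\eta(\beta_\star+\tau g)$, with an independent standard Gaussian $g$, and from $z^0=y-X\beta^0$. Iterate

$$
x^t=\beta^t+X^\top z^t,\qquad\beta^{t+1}=\eta(x^t),\qquad z^{t+1}=y-X\beta^{t+1}+\frac{z^t}n\sum_j\eta'(x^t_j).
$$

State evolution [BM11, Lemma 1] and the first equation of (4.1) give the following for each $t$. The empirical law of $(\beta_\star,x^t,x^{t+1})$ converges, with all moments, to that of $(\theta,\theta+\tau Z,\theta+\tau Z')$. Here $Z,Z'$ are standard Gaussians with correlation $c_t$, independent of $\theta$. Moreover $|z^t|^2/n\to\tau^2$ and $z^{t\top}z^{t+1}/n\to\tau^2c_t$, and

$$
c_{t+1}=\mathcal H(c_t),\qquad\mathcal H(c)=\tau^{-2}\big(\sigma^2+\gamma\,\mathbb E_c[e(Z)e(Z')]\big).
$$

We have $\mathcal H(1)=1$. Gaussian integration by parts gives $|\mathcal H'(c)|=\gamma|\mathbb E_cJ(Z)J(Z')|\le\gamma\mathbb EJ^2<1$. Hence $c_t\to1$.

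Set $\bar v=z^t/\kappa$, so that $X^\top\bar v=\psi(\beta^{t+1})+(\beta^{t+1}-\beta^t)/\kappa$. Let $t=t_n\to\infty$ slowly enough. Then $\beta^{t+1}-\beta^t$ and $z^{t+1}-z^t$ are $o_P(\sqrt n)$. So is $\bar\beta-\beta^{t+1}$, because $\psi$ and $\psi^{-1}$ are continuous with polynomial growth. Finally,

$$
y-X\beta^{t+1}=(1-\gamma D)z^t+o_P(\sqrt n)=\lambda\bar v+o_P(\sqrt n).
$$

Since $\nabla\Psi_\lambda(\bar v)=X\bar\beta-y+\lambda\bar v$, this proves (i).

(ii) By (A.7),

$$
0\ge\Psi_\lambda(\hat v)-\Psi_\lambda(\bar v)\ge\tfrac{\mu-|\lambda|}2|\hat v-\bar v|^2-o_P(\sqrt n)\,|\hat v-\bar v| .
$$

So $\hat v-\bar v=o_P(\sqrt n)$, and $\hat v$ is interior w.h.p. Comparing the gradients at $\hat v$ and $\bar v$ gives $X(\hat\beta_\lambda-\bar\beta)=o_P(\sqrt n)$. Thus $\hat\beta_\lambda-\bar\beta$ is within $o_P(\sqrt n)$ of some $u\in\ker X$.

The empirical law of $X^\top\bar v$ is tight and $\psi^{-1}$ is continuous. So the empirical law of the coordinates of $\hat\beta_\lambda-\bar\beta$ tends weakly to $\delta_0$, and the same holds for $u$. Now (A.6) forces $|u|=o_P(\sqrt n)$. Hence $\hat\beta_\lambda$ has the same limiting risk as $\bar\beta$, namely $\tau^2$. ∎

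We apply the lemma along the curve of Theorem 1. Here $J=(1+\kappa(q-1)|\eta|^{q-2})^{-1}\in(0,1)$ almost surely. At $\lambda=0$ this gives $\gamma\mathbb EJ^2<\gamma D=1$.

By continuity, the following hold for all $\lambda$ near $0$, with a fixed $K$:

$$
\gamma\mathbb EJ^2<1,\qquad\tau/\kappa<T,\qquad\mathbb P(1/K<|\psi(\eta)|<K)>1-\delta/2 .
$$

Put $\Delta=X^\top(v-\bar v)$. Every coordinate contributes a nonnegative amount to $\mathcal E(v,\bar v)$. A coordinate with $1/K<|(X^\top\bar v)_j|<K$ contributes at least $c\min(\Delta_j^2,1)$. By (A.6), w.h.p. at least $\delta p/2$ of these coordinates have $|\Delta_j|\ge\delta|\Delta|/\sqrt p$. Therefore $\mathcal E(v,\bar v)\ge c\min(|v-\bar v|^2,n)$.

Since $|v-\bar v|\le2T\sqrt n$, (A.7) holds with some $\mu>0$ that does not depend on $\lambda$. Take $c_0\le\mu$ small. ∎

## B Proofs omitted in Section 5

### B.1 Proof of Proposition 4

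For (a), substitute (A.5) into $dR=2\tau^2\xi$ and $d\lambda=\lambda\omega+\alpha\,d\Lambda$. The second identity is $\gamma A=\tau\Lambda-\sigma^2$.

For (b), note that $\gamma>1$ and $\sigma^2>0$. Since $A=M-\tau^2D$, the point $(\kappa_0,\tau_0)$ solves (4.1) with $\lambda=0$. So $R'(0)>0$ by (a).

Each $\lambda>0$ corresponds to some $\alpha>\kappa_0/\tau_0$. For this $\alpha$, the hypothesis gives $F(\alpha,\tau_0)>1$. By (A.4), $\tau_\lambda>\tau_0$. ∎

### B.2 Proof of Theorem 5

Define $\tilde I_j(\kappa,\tau)$ by (5.2), with $\pi$ replaced by its convolution $\pi_\tau$ with $N(0,\tau^2)$ and $f'$ replaced by $s/\kappa$. These functions are continuous.

As $(\kappa,\tau)\to0$, we have $s/\kappa\to f'$ almost everywhere, with $|s|/\kappa\le|f'|$. Also $\pi_\tau^{(i)}\to\pi^{(i)}$ in every polynomially weighted $L^1$, for $i\le2$. Hence $\tilde I_j\to I_j$.

We have $J=1-s'$. Also $\mathbb E[\tau Z\,G(x)\mid h]=-\tau^2\int\pi_\tau'G$ for every polynomially bounded $G$. Integration by parts gives the exact identities

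$$
\begin{aligned}
1-D&=\kappa\tilde I_1,& A&=\kappa^2\tilde I_2-\kappa\tau^2\tilde I_1,\\
Q&=\kappa^2\tilde I_2-\kappa^3\tilde I_3,\qquad& B-A&=\mathbb E[(\tau Z-s)ss']=\kappa^2\tau^2\tilde I_4-\kappa^3\tilde I_3 .
\end{aligned}\tag{B.1}
$$

**The slope.** Put $\delta=1-1/\gamma$ and write $(\kappa,\tau^2)=\delta\,(u_1,u_2)$. At $\lambda=0$, (4.1) says $1-D=\delta$ and $A=-\sigma^2/\gamma$. By (B.1), this is

$$
u_1=1/\tilde I_1,\qquad u_2=\tilde I_2/\tilde I_1^2+\sigma^2/(\gamma\delta^2).
$$

Fix a small square centered at $(1/I_1,I_2/I_1^2)$. As $\delta\to0$, the right-hand sides converge to its center, uniformly on the square. Brouwer's theorem gives a solution in the square, and by Theorem 1 it is the only solution. Thus $\kappa_0\sim\delta/I_1$ and $\tau_0^2\sim\delta I_2/I_1^2$. By (B.1),

$$
B(\kappa_0,\tau_0)=\delta^3\big(\nu_\star-\nu+o(1)\big).
$$

By (5.1), this gives the sign of $R'(0)$ in both cases.

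**Global optimality.** Let $\nu<\nu_\star$ and fix $\tau=\tau_0$. For a small constant $\bar\kappa$ and all $\kappa\le\bar\kappa$, the $\tilde I_j$ are bounded and $Q\ge2c\kappa^2$.

Suppose that, along a sequence $\delta\to0$, the function $B$ has a first zero $\kappa_1$ in $(\kappa_0,\bar\kappa]$. By (A.3), $\partial_\kappa A\ge2c\kappa$ on $[\kappa_0,\kappa_1]$. Hence

$$
0=B(\kappa_1,\tau_0)\ge c(\kappa_1^2-\kappa_0^2)+\Big[-\sigma^2/\gamma+\kappa_1^2\tau_0^2\tilde I_4-\kappa_1^3\tilde I_3\Big].\tag{B.2}
$$

The bracket is $O(\kappa_1^3)$, so $1-\kappa_0^2/\kappa_1^2\le C\kappa_1$. The constant $C$ does not grow when $\bar\kappa$ is decreased, so we may assume $C\bar\kappa\le1/2$. Then $\kappa_1\le\sqrt2\,\kappa_0\to0$, and the same inequality gives $\kappa_1/\kappa_0\to1$. The bracket is therefore $\delta^3(\nu_\star-\nu+o(1))>0$, which contradicts (B.2).

So $M$ is strictly increasing on $[\kappa_0,\bar\kappa]$. At $\bar\kappa$ we eventually have $\mathbb Es^2\ge Q\ge2c\bar\kappa^2>4\tau_0^2$. By (A.1), $M>\tau_0^2>M(\kappa_0,\tau_0)$ for all $\kappa\ge\bar\kappa$. Proposition 4(b) applies. ∎

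### B.3 Proof of Theorem 7

A subscript $0$ on an expectation means that $\theta=0$.

**(a)** By homogeneity of $\rho$ we may rescale $(\beta,\sigma)$, so it suffices to treat one value of $\sigma$. Set $\tau=1$ and $w=aL^{-2(q-1)}$, with $a>0$ chosen below.

When $\theta=L\to\infty$, we have $s\sim\kappa L^{q-1}$ and $J\to1$. So, locally uniformly in $\kappa$,

$$
D\to\mathbb E_0Z\eta,\qquad A/\kappa^2\to a-U(\kappa),\qquad B/\kappa^2\to a-V(\kappa).
$$

Here $U=\mathbb E_0[\eta s]/\kappa^2=\mathbb E_0|\eta|^q/\kappa$ and $V=\mathbb E_0[J\eta s]/\kappa^2<U$.

The function $\mathbb E_0Z\eta$ decreases strictly from $1$ to $0$, so it equals $1/\gamma$ at some $\kappa_1$. Since $U$ decreases to $0$, we can choose $a$ with $\sup_{\kappa\ge\kappa_1}V<a<U(\kappa_1)$. Take $\bar\kappa>\kappa_1$ with $a\bar\kappa^2>4$.

For large $L$, there is $\kappa_0$ near $\kappa_1$ at which $D=1/\gamma$ and $A<0$. Moreover $B>0$ on $[\kappa_0,\bar\kappa]$, and $\mathbb Es^2>4$ at $\bar\kappa$. The claim follows from (A.1), (A.3) and Proposition 4(b).

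**(b)** Fix a large $K$, and let $o(1)$ refer to $\gamma\to\infty$. Choose $L^{r-1}=\gamma/K$ and $w=S/(\gamma L^2)$, so that $\gamma w\to0$. From $|\eta|+\kappa|\eta|^{q-1}=|x|$ we get

$$
|\eta|\le|x|^r/\kappa^r,\qquad|s|\le\kappa|x|^{q-1},\qquad J\le r|x|^{r-1}/\kappa^r .\tag{B.3}
$$

Let $m_r=\mathbb E|Z|^{r+1}$. As $\kappa\to\infty$, dominated convergence gives, locally uniformly in $\tau$,

$$
\mathbb E_0J=\mathbb E_0[Z\eta]/\tau\sim m_r\tau^{r-1}/\kappa^r .\tag{B.4}
$$

*Nonnegative $\lambda$.* We may assume $\sigma^2\le\tau_\lambda^2\le\sigma^2+S$. The constraint $\gamma D\le1$ forces $\kappa_\lambda\to\infty$, uniformly in $\lambda\ge0$. Then (B.4) gives $\kappa_\lambda^r\ge c\gamma$.

When $\theta=L$, (B.3) now bounds the $L^2$ norm of $\eta$ by $CL^r/\gamma=CL/K$. Here $C$ does not depend on $K$. So $R(\lambda)\ge\sigma^2+S(1-C/K)^2$.

*Negative $\lambda$.* Take $\kappa^r=\gamma/K^2$, so that $\kappa L^{q-2}=K^{-1/r}$. By (B.3), uniformly for bounded $\tau$,

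$$
\gamma M\le SK^{-2/r}+o(1),\qquad\gamma\mathbb EJ^2=o(1).
$$

By the intermediate value theorem, the first equation of (4.1) has a solution with $\sigma^2\le\tau^2\le\sigma^2+2SK^{-2/r}$. Define $\lambda$ by the second equation. By (B.4),

$$
-\lambda/\kappa=K^2m_r\tau^{r-1}-1+o(1),\tag{B.5}
$$

which is positive for large $K$. It remains to verify (A.7) with $T=\infty$.

Let $\bar\Phi(v)=\mathbb E\,\Phi(v)=\frac{p\,m_r}{r+1}(|v|/\sqrt n)^{r+1}$. We claim that for any $\delta>0$ and all large $\gamma$, w.h.p.

$$
\nabla^2\Phi(v)\succeq(1-\delta)\nabla^2\bar\Phi(v)\qquad\text{for all }v.\tag{B.6}
$$

Let $g_j$ be the columns of $\sqrt nX$. By homogeneity, (B.6) says that $p^{-1}\sum_j|g_j^\top u|^{r-1}(g_j^\top u')^2$ is at least $1-\delta$ times its mean, for all unit vectors $u,u'$. These means are bounded away from zero.

Replace $|z|^{r-1}z'^2$ by a bounded Lipschitz minorant that loses at most a fraction $\delta/2$ of each mean. The resulting average is $C_\delta$-Lipschitz in $(u,u')$ w.h.p., since $\|\sqrt nX\|\le3\sqrt p$. Apply Hoeffding's inequality on a net of size $e^{C_\delta n}$. The failure probability is at most $e^{C_\delta n-c_\delta p}$, which tends to zero for large $\gamma$. This proves (B.6).

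Since $r>1$, we can write $\bar\Phi(v)=\phi(|v|^2)$ with $\phi$ convex. So the Bregman divergence of $\bar\Phi$ at $\bar v$ is at least $\phi'(|\bar v|^2)\,|v-\bar v|^2$. By (B.6), condition (A.7) holds with

$$
\mu=(1-2\delta)\,\gamma m_r(\tau/\kappa)^{r-1}=(1-2\delta)\,\kappa K^2m_r\tau^{r-1}.
$$

By (B.5), $\mu>|\lambda|$ when $\delta$ is small in terms of $K$ and $\gamma$ is large. Lemma 9 then shows that the limiting risk is $\tau^2\le\sigma^2+2SK^{-2/r}$. Choosing $K$ large in terms of $\varepsilon$ completes the proof. ∎

## C Proofs omitted in Section 6

### C.1 Proof of Theorem 8(a)

**Elastic nets.** Let $t=1/(1+\kappa a_2)$. On $\{|x|>\kappa a_1\}$ we have $J=t$. On the complement, $J=0$, $e=-\theta$ and $s=x$. Therefore

$$
A-B/t=\mathbb E\big[\theta x\,\mathbf 1_{|x|\le\kappa a_1}\big]\ge0 .\tag{C.1}
$$

The inequality holds because, given $\theta$ and $|x|$, the sign of $x$ agrees with that of $\theta$ with probability at least one half. At $\lambda=0$ we get $B\le tA=-t\sigma^2/\gamma<0$. So $R'(0)<0$.

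**The converse.** Suppose that no isotropic model with a smooth compactly supported prior density is in the negative phase. We claim that

$$
I_2I_4\le I_1I_3\qquad\text{for every nonnegative }\pi\in C_c^\infty(\mathbb R).\tag{C.2}
$$

Both sides are quadratic in $\pi$, so normalization is irrelevant. As Stieltjes integrals,

$$
I_1=\int\pi\,d\psi,\qquad I_3=\tfrac13\int\pi\,d(\psi^3),\qquad I_4=-\tfrac12\int\pi'\,d(\psi^2).
$$

If $I_1>0$, then (C.2) follows from Theorem 5 with $\nu=0$. If $I_1=0$, then $d\psi$ is carried by $\{\pi=0\}$. There $\pi'=0$ as well, so $I_3=I_4=0$. This proves (C.2).

*Step 1: $\psi$ is concave on $(0,\infty)$.* On this half-line $\psi$ is positive and nondecreasing. Let $\mathcal U$ be an open interval with compact closure in $(0,\infty)$. Let $\psi_-\le\psi\le\psi_+$ on $\mathcal U$, with $\psi_->0$, and let $K\ge\psi_+/\psi_-$.

Put $u=\psi^2$ and $u_\delta=u*\phi_\delta$, where $\phi_\delta$ is an even mollifier of width $\delta$. Take $\pi=\phi_\delta(x-\cdot)$, supported in $\mathcal U$. Then

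$$
I_2=u_\delta(x),\qquad I_4=\tfrac12u_\delta''(x),\qquad0\le I_1\le\frac{u_\delta'(x)}{2\psi_-},\qquad0\le I_3\le\frac{\psi_+u_\delta'(x)}2 .
$$

So (C.2) gives $u_\delta u_\delta''\le\frac K2u_\delta'^2$. This says that $\Gamma_K(u_\delta)$ is concave, where $\Gamma_K(z)=\int_1^zt^{-K/2}dt$.

Let $\delta\to0$. The function $x\mapsto\Gamma_K\big(\frac12(u(x-)+u(x+))\big)$ is concave on $\mathcal U$, and hence continuous. So $\psi$ has no jumps in $(0,\infty)$.

By this continuity, any fixed $K>1$ is admissible on a small interval around each point. Thus $\Gamma_K(\psi^2)$ is locally concave, and hence concave, on $(0,\infty)$. Letting $K\downarrow1$ shows that $\Gamma_1(\psi^2)=2\psi-2$ is concave.

*Step 2: $\psi$ is affine on $(0,\infty)$.* Put $a_1=\psi(0+)$. By Step 1, we can write $\psi'=a_2+\chi$ away from $0$, where $a_2\ge0$. The function $\chi\ge0$ is even, locally integrable, and decreases to $0$ on $(0,\infty)$.

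At the origin, $\psi^3$ jumps by $2a_1^3$ and $\psi^2$ does not jump. Hence

$$
I_3=a_2I_2+\int\pi\psi^2\chi+\tfrac23a_1^3\pi(0),\qquad I_4=a_2I_1-\int\pi'\psi\chi .
$$

The terms with $a_2$ cancel in (C.2), which becomes

$$
-\int\pi'\psi\chi\ \le\ \frac{I_1}{I_2}\Big(\int\pi\psi^2\chi+\tfrac23a_1^3\pi(0)\Big).\tag{C.3}
$$

Suppose $\chi$ is not almost everywhere zero, so that $\chi>0$ near the origin. Let $\pi_0$ be an even smooth bump on $[-1,1]$ with $\pi_0'<0$ on $(0,1)$. Let $\pi_L=L^{-1}\pi_1(\cdot/L)$, where $\pi_1$ is a smooth density supported in $[1,2]$. Apply (C.3) to $\pi=\pi_0+N\pi_L$, and let $L\to\infty$ with $N$ fixed.

Since $\psi$ grows at most linearly, $|\int\pi_L'\psi\chi|\le C\psi(2L)\chi(L)/L\to0$. So the left side of (C.3) tends to $c_\star=-\int\pi_0'\psi\chi>0$, which does not depend on $N$.

On the right side, $I_1\le C+N\psi'(L)$ stays bounded, and $I_2\ge N\int\pi_L\psi^2\ge N\psi(L)^2$. The contribution of $N\pi_L$ is at most $I_1\chi(L)$, which tends to $0$. The contribution of $\pi_0$ is at most

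$$
\frac{CI_1}{I_2}\le\frac{C}{N\psi(1)^2}+\frac{C\psi'(L)}{\psi(L)^2}.
$$

The last term tends to zero, because concavity gives $\psi'(L)\le\psi(L)/L$. Thus $c_\star\le C/N$ for every $N$, a contradiction.

So $\chi=0$, and $\rho(x)=a_1|x|+a_2x^2/2$. ∎

### C.2 Proof of Theorem 8(b)

For the lasso with diagonal $H$, the proximal map acts on each coordinate separately, with threshold $\kappa a_1/\sqrt h$. So (C.1) holds for each coordinate conditionally on $H$, always with the same constant $t=1$. Averaging gives $B\le A<0$ at $\lambda=0$.

Now let $a_2>0$. Choose smooth conditional densities of $\theta$ with compact support in $(0,\infty)$. On their supports $f''=a_2/h$. Therefore

$$
I_1=a_2\mathbb Eh^{-1}>0,\qquad I_4=a_2^2\,\mathbb Eh^{-2},\qquad I_3=a_2\mathbb E[f'^2/h].
$$

Translate the density attached to the largest value $h_{\max}$ towards $+\infty$. Then $I_3/I_2\to a_2/h_{\max}$. This limit is smaller than $I_4/I_1$, because $h$ is not constant. So $\nu_\star>0$ for a large enough translation, and Theorem 5 applies. ∎

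### C.3 Proof of Theorem 8(c)

We may take $a_1=1$. By flipping the sign of one feature, we may also take $\varrho>0$. Put $\varrho'=\sqrt{1-\varrho^2}$.

The functions $M,D,A,B$ are invariant under rotations of the whitened coordinates. We may therefore use the coordinates $u=(\beta_1+\varrho\beta_2,\ \varrho'\beta_2)$. On the half-plane $\beta_1>0$, the penalty $f$ equals the separable function

$$
f_\infty(u)=u_1+(|u_2|-\varrho u_2)/\varrho' .
$$

Take $\tau=1$ and the deterministic signal $\theta=(L,t)$. Both $f$ and $f_\infty$ are Lipschitz, so $|s|\le C\kappa$ for both. For bounded $\kappa$ and $t$ and large $L$, their proximal maps agree on $\{|Z|\le cL\}$. Hence, as $L\to\infty$, the functions $M,A,B$ converge locally uniformly to those of $f_\infty$.

For $f_\infty$ we have $s_1=\kappa$, and $s_2$ is the projection of $x_2=t+Z_2$ onto

$$
\mathcal I_\kappa=\big[-\kappa(1+\varrho)/\varrho',\ \kappa(1-\varrho)/\varrho'\big].
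$$

Consequently,

$$
2M_\infty=1+\kappa^2+\mathbb E(Z_2-s_2)^2,\qquad 2(A_\infty-B_\infty)=t\,\mathbb E\big[x_2\mathbf 1_{x_2\in\mathcal I_\kappa}\big].\tag{C.4}
$$

We first locate the minimizers of $M(\cdot,1)$. At $t=0$, the function $M_\infty$ starts at $1$ with negative slope. So $\inf_\kappa M<1-c$ for all small $t$ and large $L$. On the other hand, $M\ge1-C\kappa$ always, and (A.1) gives $M>1$ for $\kappa\ge4$ when $L$ is large. All minimizers therefore lie in a fixed interval $[c',4]$ with $c'>0$.

The interval $\mathcal I_\kappa$ extends further to the left than to the right. So $\mathbb E[Z_2\mathbf 1_{Z_2\in\mathcal I_\kappa}]<0$, uniformly for $\kappa\in[c',4]$. Choose $t>0$ small and then $L$ large. By (C.4), $A<B$ on $[c',4]$. At the largest minimizer $\kappa_\star$ of $M(\cdot,1)$ we have $B=0$ by (A.3), and hence $A<0$.

By Sard's theorem, the $C^1$ function $M(\cdot,1)$ has regular values $m$ arbitrarily close to its minimum from above. Let $\kappa_0$ be the largest solution of $M(\kappa,1)=m$. Then $M>m$ on $(\kappa_0,\infty)$, and $B(\kappa_0,1)>0$ because $m$ is regular.

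As $m$ decreases to the minimum, $\kappa_0\to\kappa_\star$. So eventually $A(\kappa_0,1)<0$, and Proposition 4(b) gives a model in the negative phase. ∎
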